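# Solving HSS Linear Systems Without the Transpose: Matching Upper and Lower Matvec Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-free direct solvers for an $N\times N$ Hierarchically Semi-Separable (HSS) matrix of rank $k$ use $\mathcal O(k)$ matrix–vector products (matvecs) with the matrix and as many with its transpose. Without the transpose, recovering the matrix takes $N$ matvecs. We show that solving a linear system with it, or computing its determinant, takes $\Theta(k\log(N/k))$ matvecs for every $k\ge2$. The upper bound comes from an orthogonal elimination that never learns the matrix. The lower bound holds for every adaptive randomized algorithm, even one that is also allowed $k/4$ transposed matvecs. Reaching relative residual $1/2$ on polynomially conditioned matrices is as hard up to a factor $\mathcal O(\log(k\log N))$. Finally, for fixed $q$, a transpose-free solver that spends $q$ matvecs per right-hand side needs $\Theta(k(N/k)^{1/(q+1)})$ matvecs of setup.

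## 1 Introduction

A direct solver for a rank-structured matrix $A$ can be built without reading any entry of $A$. For HSS matrices of rank $k$, Do and Chen [7] compute a factorization in one upward pass from two Gaussian sketches, $A\Omega$ and $A^\top\Phi$, with $\mathcal O(k)$ columns each. They observe that each of their two basis constructions needs only one of the operators. For a nonsymmetric matrix, however, their elimination needs the output of both.

The second operator is often unavailable. A Jacobian applied by finite differences, or a simulation code without an adjoint, provides only the *forward* matvec $x\mapsto Ax$ [10]. Compression is then impossible in the worst case, since $I+e_1v^\top$ is HSS of rank one and finding $v$ takes $N$ forward matvecs. Yet GMRES solves a system with this matrix in two steps. This suggests a question: *how many matvecs does an HSS solver lose when the second sketch is taken away?*

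We show that it loses a factor of the order of the tree depth.

### 1.1 Existing Work

Table 1 places our results among the known ones.

**Table 1.** Worst-case matvec counts. Here $n=N/k$, and $q$ is fixed.

| Task | Access | Matvecs | Source |
|---|---|---|---|
| Compress or factorize, HSS | $A$, $A^\top$ | $\mathcal O(k)$ | [7, 12] |
| Recover, low rank or HSS | $A$ | $N$ | [10, 11] |
| Solve, unstructured orthogonal | $A$ | $\Theta(N)$ | [6] |
| Solve or determinant, HSS | $A$ | $\Theta(k\log n)$ | Theorems 3.2, 4.6 |
| Setup for $q$-matvec solves, HSS | $A$ | $\Theta(kn^{1/(q+1)})$ | Theorem 5.2 |
| Residual $1/2$, HSS | $A$ | $\Omega(k\log n/\log(k\log n))$ | Theorem 6.3 |

**Two-sided constructions.** Levitt and Martinsson [12] introduce block nullification for HSS compression. Yesypenko and Martinsson [15] and Do and Chen [7] combine it with elimination. Amsel et al. [1] draw a new sketch at each level to prove quasi-optimal approximation, at a cost of $\mathcal O(k\log n)$ matvecs. All of these methods apply $A^\top$ when $A$ is nonsymmetric.

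**Transpose-free computation.** Dereziński, Epperly, and Meyer [6] prove that forward solvers need $\Omega(N)$ matvecs even for orthogonal matrices. Placing their example in one leaf of an HSS matrix gives a lower bound of $\Omega(k)$. Halikias, Hochstenbach, and Townsend [10] prove barriers for several other problems. Positive results assume information on the spectrum, as in Chen et al. [5], or known subspaces for the rows, as in Gallmeier and Otto [9]. An HSS matrix supplies neither.

These results leave the forward complexity of an HSS solve between $\Omega(k)$ and $N$. We know of no earlier lower bound for this problem that grows with $N$.

### 1.2 Contributions

**The cost of the missing transpose.** For $k\ge2$, the number of forward matvecs needed to solve every nonsingular rank-$k$ HSS system lies between
$$
\lfloor k/2\rfloor\log_2(N/k)\qquad\text{and}\qquad(3k+1)\log_2(N/k).
$$
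The algorithm combines block nullification with the ULV elimination of Chandrasekaran, Gu, and Pals [4]. Our main result is the lower bound, which shows that $\mathcal O(k)$ forward samples cannot serve all levels, however they are chosen or reused. With $t$ transposed matvecs, it holds with $\lfloor k/2\rfloor-t$ in place of $\lfloor k/2\rfloor$. Thus any solver that uses $\mathcal O(k)$ matvecs for all $N$ needs a second sketch of width proportional to $k$.

**Setup cost against solve cost.** A forward solver with a small setup must keep calling $A$ for each new right-hand side. We determine this tradeoff up to a factor $\mathcal O(q+1)$ and an additive term $q$.

**Approximate solutions.** The separation from two-sided solvers does not depend on demanding an exact answer. For $k$ polylogarithmic in $N$, our algorithm is optimal within a factor $\mathcal O(\log\log N)$ even among solvers that only halve the residual.

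### 1.3 Organization and Notation

Section 2 collects the tools. Section 3 gives the solver, and Section 4 proves that it is optimal. Sections 5 and 6 treat repeated and approximate solves, and Section 7 concludes.

**Notation.** Matrices are real, arithmetic is exact, and $\log=\log_2$. The Euclidean and spectral norms are written $\|\cdot\|$, and $M^\dagger$ is the pseudoinverse. Our hard matrices are built on auxiliary rooted trees, whose elements we call *vertices* to distinguish them from the nodes of the HSS tree. A vertex $v$ has parent $p(v)$, children $\operatorname{ch}(v)$, and height $\operatorname{ht}(v)$. If $x$ has one block $x_v$ per vertex, then $x^{(v)}\equiv(x_c)_{c\in\operatorname{ch}(v)}$.

## 2 Background

### 2.1 HSS Matrices and Block Nullification

As in [7], the HSS tree is a complete binary tree with the root at level $0$ and leaves of size $2k$ at level $L\ge1$. Thus $n\equiv N/k=2^{L+1}$. A node $i$ has a contiguous index set $\mathcal I_i$. We write $A_{ii^c}\equiv A(\mathcal I_i,\mathcal I_i^c)$ and define $A_{ii}$ and $A_{i^ci}$ likewise.

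**Definition 2.1.** The matrix $A$ is *rank-$k$ HSS* if $A_{ii^c}$ and $A_{i^ci}$ have rank at most $k$ for every nonroot node $i$.

This is equivalent to the usual definition by nested bases [4, 14].

**Lemma 2.2** (Block nullification [12]). *Let $Y=B_1\Omega_1+B_2\Omega_2$, where $B_1$ has $m$ columns, $\operatorname{rank}B_2\le k$, and $\Omega_1,\Omega_2$ are independent standard Gaussian matrices with at least $m+k$ columns. Let $Q$ be an orthonormal basis of $\ker\Omega_1$. Almost surely, $YQ$ and $B_2$ have the same column space, and $U^\top B_1=U^\top Y\Omega_1^\dagger$ whenever $U^\top B_2=0$.*

*Proof.* We have $YQ=B_2(\Omega_2Q)$, and $\Omega_2Q$ is standard Gaussian with at least $k$ columns. This gives the first claim. The second holds because $\Omega_1$ has full row rank almost surely. ∎

**Remark 2.3** (The two-sided baseline). For comparison, we recall why $3k$ matvecs with each of $A$ and $A^\top$ recover every rank-$k$ HSS matrix almost surely, following [12]. At a leaf, Lemma 2.2 gives orthonormal bases $U_i$ and $V_i$ of the column space of $A_{ii^c}$ and the row space of $A_{i^ci}$. It also gives $D_i\equiv A_{ii}-U_iU_i^\top A_{ii}V_iV_i^\top$. With block-diagonal $U,V,D$ and $A'\equiv U^\top AV$,
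$$
A=D+UA'V^\top,\qquad U^\top(A\Omega-D\Omega)=A'(V^\top\Omega).
$$
Compute each basis from its subspace by a fixed rule. Then $V$ is deterministic and $V^\top\Omega$ is again Gaussian. The same holds for the transposed sketch, so the argument recurses.

### 2.2 Adaptive Queries to Random Matrices

An *algorithm* draws a random seed. It chooses each query, and finally its output, as a Borel function of the seed, the right-hand side, and the earlier answers. Its computation is unrestricted, and its matvec counts are worst-case bounds. It is *forward* if it never applies $A^\top$.

The following facts underlie the hidden random matrix method [2, 6, 13].

**Lemma 2.4.** *Suppose that independent random matrices are multiplied by a sequence of vectors, each chosen from the earlier answers and from data independent of the matrices.*

*(a) Let the matrices be standard Gaussian, and allow products on both sides. Conditional on the data and the answers so far, the matrices are independent. Each is distributed as $\bar G+(I-\Pi')G'(I-\Pi)$, where $\bar G$ is known, $G'$ is standard Gaussian, and $\Pi,\Pi'$ project onto the spans of its forward and transposed queries.*

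*(b) Let the matrices be Haar orthogonal, and let each receive $s$ orthonormal forward queries. Then the answers are distributed as the first $s$ columns of independent Haar matrices.*

*Proof.* Use induction on the number of queries, noting that the next query is fixed once we condition on the past. In (a), a query reveals at most one column or row of the unobserved Gaussian block, in a suitable orthonormal basis. The other entries are independent of it. In (b), invariance makes each answer uniform on the unit sphere orthogonal to the earlier answers of the same matrix, whichever query is chosen. ∎

## 3 A Forward Factorization

The off-diagonal row spaces are out of reach of a forward algorithm. We replace them with the null spaces of the local equations that the forward sketch does reveal.

### 3.1 One Elimination Step

Let $B$ be nonsingular, with its rows and columns partitioned alike into blocks of size at most $m$. Suppose $k_i\equiv\operatorname{rank}B_{ii^c}\le k$ for every block $i$. Form $Y=B\Omega$ with $m+k$ Gaussian columns.

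**Step 1: find the local equations.** By Lemma 2.2, we can compute an orthogonal matrix $[U_i^r\ \ U_i^s]$ whose last $k_i$ columns $U_i^s$ span the column space of $B_{ii^c}$. We also obtain
$$
X_i\equiv(U_i^r)^\top B_{ii}=(U_i^r)^\top Y_i\Omega_i^\dagger .
$$
Since $(U_i^r)^\top B_{ii^c}=0$ and $B$ is nonsingular, $X_i$ has full row rank.

**Step 2: split the unknowns.** Compute an orthogonal matrix $[W_i^r\ \ W_i^s]$ whose last $k_i$ columns span $\ker X_i$. Then $P_i\equiv X_iW_i^r$ is square and nonsingular.

Dropping the subscript $i$ denotes block-diagonal concatenation.

**Lemma 3.1.** *Almost surely,*
$$
[U^r\ \ U^s]^\top B\,[W^r\ \ W^s]=\begin{bmatrix}P&0\\ \star&B'\end{bmatrix},\qquad B'\equiv(U^s)^\top BW^s. \tag{3.1}
$$
*The matrix $B'$ is nonsingular and has blocks of size $k_i$. For any union of blocks, the off-diagonal block row of $B'$ has rank at most that of $B$.*

*Proof.* The first block row of (3.1) follows from $(U^r)^\top B=X$. Nonsingularity follows from the triangular form. Each off-diagonal block row of $B'$ is that of $B$, multiplied on the left and on the right. ∎

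The block $\star$ is never computed. When a solve needs its action, one matvec supplies it.

### 3.2 Entire Algorithm and Complexity

We process $d\ge1$ levels at a time, in $J\equiv\lceil(\log n)/d\rceil$ stages. As in [1], every stage draws a new sketch.

> **Algorithm 3.1** (Forward HSS factorization and solve)
>
> *Setup.* Set $\hat U=\hat W=I$, and keep all products in factored form. For $j=1,\dots,J$:
>
> 1. Partition $B\equiv\hat U^\top A\hat W$ by the nodes at level $\max(L+1-jd,0)$.
> 2. Apply Steps 1 and 2 to $B$ with $m=2^dk$. A matvec with $B$ costs one matvec with $A$.
> 3. Store $\mathcal U_j\equiv\hat UU^r$, $\mathcal W_j\equiv\hat WW^r$, and $\mathcal P_j\equiv P$.
> 4. Set $\hat U\gets\hat UU^s$ and $\hat W\gets\hat WW^s$.
>
> *Solve.* Set $x=0$. For $j=1,\dots,J$, set $x\gets x+\mathcal W_j\mathcal P_j^{-1}\mathcal U_j^\top(f-Ax)$.

**Theorem 3.2.** *Let $A$ be any nonsingular rank-$k$ HSS matrix. The setup of Algorithm 3.1 uses $J(2^d+1)k$ forward matvecs. Almost surely, it determines $\det A$, and every later solve returns $A^{-1}f$ using $J-1$ forward matvecs.*

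*For $d=1$, the setup takes $3k\log n$ matvecs, $\mathcal O(Nk^2\log n)$ further flops, and $\mathcal O(Nk)$ storage. A solve takes $\log n-1$ matvecs and $\mathcal O(Nk\log n)$ further flops.*

*Proof.* The blocks of the first stage have size at most $2^dk$. A block of a later stage is a union of at most $2^d$ blocks of size at most $k$. Hence Lemma 3.1 applies at every stage. The last stage has one block and eliminates all remaining unknowns.

It follows that $\mathcal U=[\mathcal U_1\cdots\mathcal U_J]$ and $\mathcal W=[\mathcal W_1\cdots\mathcal W_J]$ are orthogonal. By (3.1), $\mathcal U^\top A\mathcal W$ is block lower triangular with diagonal blocks $\mathcal P_j$. This gives the determinant. The solve is forward substitution, and its first step needs no matvec.

For $d=1$, each of the $\mathcal O(N/k)$ nodes takes $\mathcal O(k^3)$ flops and $\mathcal O(k^2)$ storage. Passing one vector through the stored factors takes $\mathcal O(Nk)$ flops. ∎

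**Remark 3.3.** The theorem needs no local-pivot assumption, unlike the elimination in [7]. It also extends to ranks that depend on the level. If the leaves have size $m$ and the ranks at level $\ell$ are at most $k_\ell$, the same proof gives $m+3\sum_\ell k_\ell$ setup matvecs. In the two-dimensional model of [7], where $k_\ell=\mathcal O(\sqrt{N/2^\ell})$, this is $\mathcal O(\sqrt N)$, the same order as with the transpose.

## 4 A Matching Lower Bound

We construct a matrix in which each block needed by the solver is masked by outputs from lower in a tree. To see past the mask, the algorithm must combine its queries so that those outputs cancel. We show that the number of queries this takes grows linearly with the height.

Throughout this section, $k\ge2$, $r\equiv\lfloor k/2\rfloor$, and $h\equiv\log n+1$. The algorithm makes at most $t<r$ transposed matvecs, and $\rho\equiv r-t$.

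### 4.1 The Hard Family

We use the binomial tree on the vertices $0,\dots,2^h-1$. The root $0$ has height $h$. For $c\ne0$, the height is the exponent of the largest power of two dividing $c$, and $p(c)=c-2^{\operatorname{ht}(c)}$. A vertex $v$ has one child of each height $0,\dots,\operatorname{ht}(v)-1$, and its subtree is $[v,v+2^{\operatorname{ht}(v)})$.

Each vertex carries $r$ coordinates. Each HSS leaf holds four consecutive vertices and $2k-4r$ spare coordinates. The matrix acts as the identity on the spare coordinates, and we ignore them.

For every $c\ne0$, draw independent standard Gaussian matrices $R_c,E_c,D_c\in\mathbb R^{r\times r}$. Define $y=Ax$ from the bottom up by
$$
y_v=x_v+R_vx_{p(v)}+\sum_{c\in\operatorname{ch}(v)}\bigl(E_cx_c+D_cy_c\bigr), \tag{4.1}
$$
with no $R$ term at the root. Equivalently, $A=(I-D)^{-1}M$. Here $D$ has $D_c$ in block $(p(c),c)$, and $M$ has identity diagonal blocks, $R_c$ in block $(c,p(c))$, and $E_c$ in block $(p(c),c)$.

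The right-hand side is $f=e_1$, which lies in the root block. Since $Df=0$ and $D$ is nilpotent,
$$
x^*\equiv A^{-1}f=M^{-1}f,\qquad \det A=\det M. \tag{4.2}
$$
Thus $D$ changes the answers to the queries but not the quantities to be computed.

**Running example.** For $h=3$, the root has children $1,2,4$. Vertex $2$ has child $3$, vertex $4$ has children $5,6$, and vertex $6$ has child $7$. In the output $y_4$, the term $R_4x_0$ is masked by $D_5y_5+D_6y_6$.

**Lemma 4.1.** *For all values of the parameters, $A$ is rank-$k$ HSS.*

*Proof.* An HSS node is a dyadic interval $\mathcal I=[v,v+2^j)$ of vertices. Every vertex of $\mathcal I$ other than $v$ has its parent and all its descendants in $\mathcal I$. Its output therefore depends only on $x_{\mathcal I}$. So $A(\mathcal I,\mathcal I^c)$ has at most one nonzero block row, and its rank is at most $r$.

The equations (4.1) outside $\mathcal I$ involve $\mathcal I$ only through $x_v$ and $y_v$. If $x$ is supported in $\mathcal I$ and $x_v=y_v=0$, induction on the height shows that $y$ vanishes outside $\mathcal I$. These are $2r$ linear conditions on $x$, so $\operatorname{rank}A(\mathcal I^c,\mathcal I)\le2r\le k$. ∎

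### 4.2 What a Matvec Reveals

For $c\ne0$, group the parameters as
$$
G_c\equiv\bigl[(D_u)_{u\in\operatorname{ch}(c)}\ \ R_c\bigr],\qquad z_c\equiv\begin{bmatrix}y^{(c)}\\x_{p(c)}\end{bmatrix}.
$$
A forward matvec uses $G_c$ only through $G_cz_c$. A transposed matvec is $A^\top w=M^\top\lambda$, where $\lambda_0=w_0$ and $\lambda_c=w_c+D_c^\top\lambda_{p(c)}$. It uses $G_c$ only through $G_c^\top\lambda_c$.

We call a matvec of either kind a *step*. Let $\mathcal F^c_\tau$ be the $\sigma$-field generated by the seed, all parameters outside $G_c$, and the products with $G_c$ or $G_c^\top$ in the first $\tau$ steps.

**Lemma 4.2.** *The $\sigma$-field $\mathcal F^c_{\tau-1}$ determines the first $\tau-1$ answers, the query of step $\tau$, and the vector $z_c$ or $\lambda_c$ of that step. If step $\tau$ is forward, it also determines that step's $y_u$ for every sibling $u$ of $c$.*

*Proof.* Use induction on $\tau$. In (4.1), $G_c$ affects only the outputs of $c$ and its ancestors. In the recursion for $\lambda$, it affects only the proper descendants of $c$. ∎

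Hence Lemma 2.4(a) applies to $G_c$. Let $\mathcal Z_{c,\tau}$ and $\mathcal L_{c,\tau}$ be the spans of the vectors $z_c$ and $\lambda_c$ in the first $\tau$ steps, so that $\dim\mathcal L_{c,\tau}\le t$. Define the *exposed subspace*
$$
\mathcal H_{c,\tau}\equiv\{u\in\mathbb R^r:(0,u)\in\mathcal Z_{c,\tau}\}.
$$
The action of $R_c$ on this subspace is $\mathcal F^c_\tau$-measurable. We omit $\tau$ to denote the final values.

### 4.3 Accumulation of Rank

**Lemma 4.3.** *Almost surely, if $\dim\mathcal H_c\ge\rho$ for every $c\ne0$, then the algorithm has made at least $\rho h$ forward matvecs.*

*Proof.* Let $Y_v$ be the matrix whose columns are the vectors $y^{(v)}$ of all forward steps. Call a forward step $\tau$ *fresh for $c$* if its $z_c$ lies outside $\mathcal Z_{c,\tau-1}$. Projection onto the first component maps $\mathcal Z_c$ onto the column space of $Y_c$, with kernel $\{0\}\times\mathcal H_c$. Therefore
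$$
\#\{\text{steps fresh for }c\}=\dim\mathcal Z_c=\operatorname{rank}Y_c+\dim\mathcal H_c. \tag{4.3}
$$

We need an adaptive version of the relation between matchings and generic rank [8].

*Claim.* Almost surely, if the children of $v$ can be assigned pairwise disjoint sets of $\rho$ steps, each set fresh for its child, then $\operatorname{rank}Y_v\ge\rho\operatorname{ht}(v)$.

Since $\dim\mathcal L_c\le t$, there is a set $\mathcal J_c$ of $\rho$ coordinates whose coordinate subspace meets $\mathcal L_c$ only in $0$. There are finitely many possibilities for the sets $\mathcal J_c$ and the sets of steps. It therefore suffices to fix one possibility in advance and to work on the event that it has the required properties.

Pair the coordinates in $\mathcal J_c$ with the steps assigned to $c$. Each pair is a row and a column of $Y_v$. Order all pairs by their steps $\tau_1<\tau_2<\cdots$, and let $\Delta_j$ be the minor of $Y_v$ on the first $j$ pairs, with $\Delta_0=1$. Suppose that pair $j$ belongs to child $c$, and let $\xi$ be its entry. Then
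$$
\Delta_j=\Delta_{j-1}\,\xi+\Delta'.
$$
By Lemma 4.2, $\Delta_{j-1}$ and $\Delta'$ are determined by $\mathcal F^c_{\tau_j-1}$ and the other $\mathcal J_c$-coordinates of $y_c$ in step $\tau_j$.

Consider the event that $\tau_j$ is fresh for $c$ and that the coordinate subspace of $\mathcal J_c$ meets $\mathcal L_{c,\tau_j-1}$ only in $0$. It belongs to $\mathcal F^c_{\tau_j-1}$. On this event, $y_c$ is conditionally Gaussian, and its covariance is a positive multiple of the projector onto $\mathcal L_{c,\tau_j-1}^\perp$. The principal submatrix of this projector on $\mathcal J_c$ is nonsingular. Hence $\xi$ has a density given $\mathcal F^c_{\tau_j-1}$ and the other $\mathcal J_c$-coordinates. So $\Delta_{j-1}\ne0$ implies $\Delta_j\ne0$ almost surely, which proves the claim.

We now show by induction on the height that $\operatorname{rank}Y_v\ge\rho\operatorname{ht}(v)$. This is trivial at height $0$. By (4.3) and the induction hypothesis, the child of $v$ of height $j$ has at least $\rho j+\rho$ fresh steps. Assign steps to the children in order of increasing height. When we reach height $j$, only $\rho j$ steps are taken, so $\rho$ fresh ones remain. The claim completes the induction. In particular, $Y_0$ has at least $\rho h$ columns. ∎

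**Running example (continued).** Take $\rho=r=1$. Vertex $1$ needs one fresh step. Vertex $2$ needs two, because $y_3$ must cancel. The outputs $y_5,y_6$ have rank two over the queries, so vertex $4$ needs three. These steps may overlap, but we can always choose distinct ones for $1$, $2$, and $4$. Hence $y_1,y_2,y_4$ have rank three.

### 4.4 Every Block Must Be Exposed

One might hope to solve a single system by learning each $R_c$ on the single vector $x^*_{p(c)}$. The blocks $E_c$ prevent this, because they make that vector depend on $R_c$.

**Lemma 4.4.** *Let $c\ne0$ and $v=p(c)$. Almost surely, $A$ is nonsingular and*
$$
(F+KR_c)\,x_v^*=g,\qquad\det A=\gamma\det(F+KR_c),
$$
*where $F,K,g,\gamma$ depend only on parameters outside $G_c$, the matrix $K$ is nonsingular, $g\ne0$, and $\gamma\ne0$.*

*Proof.* The polynomial $\det M$ equals $1$ when all parameters vanish, so it is nonzero almost surely. Let $\bar v$ denote the set of vertices other than $v$, and eliminate these vertices in (4.2). The matrix $R_c$ occurs only in $M_{\bar vv}$. The Schur complement therefore has the form $F+KR_c$, where $K$ is block $c$ of $-M_{v\bar v}M_{\bar v\bar v}^{-1}$. Moreover,
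$$
\gamma=\det M_{\bar v\bar v},\qquad g=f_v-M_{v\bar v}M_{\bar v\bar v}^{-1}f_{\bar v}.
$$
These are rational functions of the parameters, so it suffices to check the three conditions at one point. Take $E_c=I$, all other $E_u=0$, and all $R_u=-I$. Then $M_{\bar v\bar v}$ is unit lower triangular and decouples over the components of the tree with $v$ removed. We get $\gamma=1$, $K=-I$, and $g=e_1$. ∎

**Lemma 4.5.** *Fix $c\ne0$. Almost surely, $\dim\mathcal H_c\ge\rho$ if either (a) one of the forward queries is $x^*$, or (b) the output is $\det A$.*

*Proof.* Put $S\equiv F+KR_c$.

(a) The query $x^*$ has $z_c=(0,x^*_{p(c)})$, so $g\in S\mathcal H_c$. Since $g\ne0$, there is a first step $\tau\ge1$ with $g\in S\mathcal H_{c,\tau}$. At this step the exposed subspace gains one new direction $u$, and
$$
Su\in S\mathcal H_{c,\tau-1}+\operatorname{span}(g). \tag{4.4}
$$
For each fixed $\tau$, the direction $u$ and the subspace on the right are $\mathcal F^c_{\tau-1}$-measurable. That subspace has dimension at most $\dim\mathcal H_{c,\tau}$. Since $(0,u)\notin\mathcal Z_{c,\tau-1}$, Lemma 2.4(a) shows that $Su=Fu+KG_c(0,u)$ is conditionally Gaussian with covariance of rank at least $\rho$. The probability that (4.4) holds with $\dim\mathcal H_{c,\tau}<\rho$ is therefore zero. A union bound over $\tau$ proves (a).

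(b) Condition on $\mathcal F^c$, which fixes the output. By Lemma 2.4(a), $R_c$ has a density on an affine space whose directions are spanned by the matrices $wu^\top$ with $w\perp\mathcal L_c$ and $u\perp\mathcal H_c$.

If $\dim\mathcal H_c<\rho$, then $\dim\mathcal L_c^\perp+\dim\mathcal H_c^\perp>r$. Hence some nonzero $w\perp\mathcal L_c$ satisfies $u\equiv S^{-1}Kw\perp\mathcal H_c$. Adding $wu^\top$ to $R_c$ multiplies $\det S\ne0$ by $1+\|u\|^2$. Thus $\det A$ is a nonconstant polynomial on the affine space, and it equals the output with probability zero. ∎

### 4.5 The Complexity of a Forward Solve

**Theorem 4.6.** *Let $k\ge2$ and $0\le t<\lfloor k/2\rfloor$. Consider any algorithm that makes at most $t$ matvecs with $A^\top$ and fewer than*
$$
\bigl(\lfloor k/2\rfloor-t\bigr)\log(N/k)
$$
*matvecs with $A$. For Lebesgue-almost every choice of the parameters in (4.1), $A$ is a nonsingular rank-$k$ HSS matrix on which the algorithm outputs $A^{-1}e_1$ with probability zero. The same holds for $\det A$.*

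*Proof.* For a solver, append its output as one more forward query. The number of forward matvecs is then at most $\rho\log n<\rho h$. By Lemma 4.3, almost surely some $c\ne0$ has $\dim\mathcal H_c<\rho$. By Lemma 4.5, the output is then almost surely wrong. This probability is over the parameters and the seed, so Fubini's theorem and Lemmas 4.1 and 4.4 give the statement. ∎

Theorems 3.2 and 4.6 give the forward complexity $\Theta(k\log(N/k))$, against at most $6k$ with the transpose (Remark 2.3). Since almost every parameter is hard, there are hard matrices arbitrarily close to the identity.

## 5 Setup Cost and Solve Cost

A two-sided factorization handles new right-hand sides without calling $A$ again. We show that a forward one cannot, unless it spends $\Omega(N)$ matvecs first.

### 5.1 Sparse Matrices on Wide Trees

Divide the indices into $n$ consecutive *positions* of size $k$. Let $b\ge2$ be a power of two, put $a\equiv b-1$, and suppose $b^H\le n$. The tree $\mathcal S(b,H)$ has a root of height $H$ that owns the positions $[0,b^H)$. A vertex of positive height divides its interval into $b$ equal parts, and its $a$ children own the last $a$ of them. Every vertex sits at the first position of its interval. Our matrices act as the identity at positions without a vertex.

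**Lemma 5.1.** *A matrix whose off-diagonal $k\times k$ blocks vanish outside the edges of $\mathcal S(b,H)$ is rank-$k$ HSS.*

*Proof.* An HSS node is a dyadic interval $\mathcal I$ of positions. If some edge has exactly one end in $\mathcal I$, then $\mathcal I\subset[0,b^H)$. Let $v$ be the lowest vertex whose interval contains $\mathcal I$. The interval of each child of $v$ is contained in $\mathcal I$ or disjoint from it. Hence every edge leaving $\mathcal I$ is incident to $v$. Each of the two off-diagonal submatrices is therefore supported in one block row or one block column. ∎

### 5.2 The Tradeoff

Consider forward algorithms that make some setup matvecs before seeing $f$ and at most $q$ matvecs afterward. Let $s(q)$ be the least number of setup matvecs with which such an algorithm solves each nonsingular rank-$k$ HSS system with probability at least $1/2$.

**Theorem 5.2.** *For $k\ge1$ and $0\le q\le L$,*
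$$
\tfrac14\,k\,n^{1/(q+1)}-q\ \le\ s(q)\ \le\ 3(q+1)\,k\,n^{1/(q+1)}.
$$

*Proof.* For the upper bound, apply Theorem 3.2 with $d=\lceil(\log n)/(q+1)\rceil$.

For the lower bound, take $H=q+1$ and $b=2^{\lfloor(\log n)/H\rfloor}$. Then $a\ge b/2\ge n^{1/H}/4$. On $\mathcal S(b,H)$, define $y=Ax$ by $y_v=x_v-G_vx^{(v)}$, with independent standard Gaussian $G_v\in\mathbb R^{k\times ak}$ at the internal vertices. Let $f$ be an independent standard Gaussian vector. The matrix is unit triangular and rank-$k$ HSS, and the solution $\xi$ satisfies $\xi_v=f_v+G_v\xi^{(v)}$.

Suppose that the algorithm makes fewer than $ak$ matvecs in total. Let $\mathcal Q_v(j)$ be the span of the vectors $x^{(v)}$ over the setup and the first $j$ later queries. It is a proper subspace of $\mathbb R^{ak}$. We claim that, almost surely,
$$
\xi^{(v)}\notin\mathcal Q_v(j-1)\quad\text{whenever }\operatorname{ht}(v)=j\ge1. \tag{5.1}
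$$

For $j=1$, the vector $\xi^{(v)}=f^{(v)}$ is independent of the setup, so (5.1) holds. Now let $\operatorname{ht}(v)=j+1$. Condition on the seed, on $f$, on all $G_u$ with $u\notin\operatorname{ch}(v)$, and on the answers to the setup and the first $j-1$ later queries. This fixes $\mathcal Q_v(j)$ and each $\xi^{(c)}$ with $c\in\operatorname{ch}(v)$. By (5.1) at height $j$ and Lemma 2.4(a), the vectors $\xi_c=f_c+G_c\xi^{(c)}$ have a joint density. Hence $\xi^{(v)}\notin\mathcal Q_v(j)$ almost surely.

At the root, (5.1) gives $\xi^{(0)}\notin\mathcal Q_0(q)$. By Lemma 2.4(a), $\xi_0$ has a density given everything the algorithm has seen, so the algorithm fails almost surely. Therefore $s(q)+q\ge ak$. ∎

For example, one matvec per solve corresponds to a setup of $\Theta(\sqrt{Nk})$ matvecs. A setup of $k(\log n)^{\mathcal O(1)}$ matvecs forces $q=\Omega(\log n/\log\log n)$, and Algorithm 3.1 attains this order.

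## 6 Approximate Solutions

Section 4 relies on exact cancellation. Queries whose blocks decay rapidly with depth make the masking terms in (4.1) relatively small, so approximate solvers need a different hard family. We build one in which a vertex can be learned only after its children. Arguments that track such progress along a chain are familiar from optimization lower bounds [3]. Here each link is a $k\times k$ Haar system, as in [6].

### 6.1 Locked Vertices

Let $k\ge2$ and $H\ge1$, and let $b\ge64k^2H$ be a power of two with $b^H\le n$. Put
$$
T\equiv(k-1)H,\qquad\theta\equiv b^{-2},\qquad\Lambda\equiv b^3 .
$$
Note that $b\ge256$ and $kT\le b/64$. On $\mathcal S(b,H)$, draw independent Haar orthogonal $O_v\in\mathbb R^{k\times k}$ at all vertices and standard Gaussian $G_v\in\mathbb R^{k\times ak}$ at the internal ones. Define $y=A_0x$ by
$$
\eta_v=O_vx_v-x_{p(v)},\qquad y_v=\eta_v+\Lambda G_v\eta^{(v)}. \tag{6.1}
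$$
The term $x_{p(v)}$ is absent at the root, and the last term is absent at the leaves. By Lemma 5.1, $A_0$ is rank-$k$ HSS.

For $\zeta=(x_v,x^{(v)})$, put
$$
C_v\zeta\equiv(O_cx_c-x_v)_{c\in\operatorname{ch}(v)},\qquad B_v\zeta\equiv O_vx_v+\Lambda G_vC_v\zeta .
$$
At a leaf, $B_v=O_v$. At an internal vertex, $\|C_v\|=\sqrt b$.

We give the algorithm a stronger oracle. In each *round* it submits a separate vector $\zeta$ to every $B_v$. One round can simulate one forward matvec. By Gram–Schmidt, we may assume that the vectors submitted to an internal vertex in different rounds are orthonormal. Their span contains the original local queries.

Let $Z_{v,t}$ hold the first $t$ of these vectors. Call $v$ *locked after round $t$* if $\sigma_{\min}(C_vZ_{v,t})\ge\theta$. Every internal vertex is locked after round $0$. While $v$ is locked, the Gaussian term in $B_v$ hides $O_v$.

**Lemma 6.1.** *Suppose that a procedure accesses the matrices $O_c$, $c\in\operatorname{ch}(v)$, only through at most $k-2$ forward products with each. It then outputs $Z\in\mathbb R^{bk\times\tau}$ with $\tau\le T$ orthonormal columns. Then*
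$$
\Pr[\sigma_{\min}(C_vZ)<\theta]\le b^{\,3T+3k/2-a}.
$$

*Proof.* Take a $(\theta/\sqrt b)$-net of the unit sphere in $\mathbb R^\tau$ with at most $(3\sqrt b/\theta)^\tau\le b^{3T}$ points. If $\sigma_{\min}(C_vZ)<\theta$, some net point $\alpha$ satisfies $\|C_vZ\alpha\|<2\theta$.

Fix $\alpha$ and write $Z\alpha=(x_v,x^{(v)})$. Treat $x_c$ as one more query to $O_c$. Orthonormalize and pad the queries so that each $O_c$ receives exactly $k-1$. By Lemma 2.4(b), the answers span independent, uniformly distributed hyperplanes. Let $\nu_c$ be their unit normals, so that $\nu_c\perp O_cx_c$.

If $\|C_vZ\alpha\|<2\theta$, then
$$
1=\|(x_v,(O_cx_c)_c)\|\le\sqrt b\,\|x_v\|+2\theta,
$$
so $\|x_v\|\ge1/(2\sqrt b)$. The unit vector $u=x_v/\|x_v\|$ then satisfies $|\nu_c^\top u|\le\delta\equiv4b^{-3/2}$ for all $c$.

Take a $\delta$-net of the unit sphere in $\mathbb R^k$ with at most $(3/\delta)^k\le b^{3k/2}$ points. One of its points $u'$ satisfies $|\nu_c^\top u'|\le2\delta$ for all $c$. For fixed $u'$, these $a$ events are independent, and each has probability at most $2\delta\sqrt k\le1/b$. A union bound over both nets finishes the proof. ∎

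### 6.2 Unlocking One Level Takes $k-1$ Rounds

The algorithm sees more than Lemma 6.1 allows, because the answers of locked vertices also depend on the matrices $O_c$. We control this dependence by comparing densities.

**Lemma 6.2.** *Let $\operatorname{ht}(v)=j\ge1$. The probability that all internal children of $v$ are locked after round $(j-1)(k-1)$, while $v$ is not locked after round $j(k-1)$, is at most $b^{-b/2}$.*

*Proof.* Condition on the seed and on all parameters except $G_v$, the matrices $O\equiv(O_c)_{c\in\operatorname{ch}(v)}$, and the children's $G_c$. Only the answers of $v$ and its children remain unknown.

Fix $1\le\tau\le j(k-1)$ and put $t_0\equiv\min\{(j-1)(k-1),\tau-1\}$. Let $\mathcal E$ be the event that the internal children are locked after round $t_0$ and that $v$ is locked after round $\tau-1$ but not after round $\tau$. It suffices to bound $\Pr[\mathcal E]$ and sum over $\tau$. This event is determined by $O$ and the answers before round $\tau$.

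**Step 1: simulate the late answers of the children.** Let $\zeta$ be a query to an internal child $c$ after round $t_0$. Split it as $\zeta'+\zeta''$, where $\zeta'$ lies in the range of $Z_{c,t_0}$ and $C_c\zeta''$ is orthogonal to the range of $C_cZ_{c,t_0}$. The conditioning has fixed $C_c$, so this splitting does not use $O$. If $x''$ is the first block of $\zeta''$, then
$$
B_c\zeta=B_c\zeta'+O_cx''+\Lambda G_cC_c\zeta''. \tag{6.2}
$$
The first term is a known combination of the first $t_0$ answers. By Lemma 2.4(a), we may replace $G_c$ in the last term by an independent copy $G_c'$ without changing the joint law of $O$ and the answers.

Each late answer thus uses one product with $O_c$, and this also holds if $c$ is a leaf. There are $\tau-1-t_0\le k-2$ late answers per child.

**Step 2: compare densities.** Let $w$ collect the remaining answers: those of $v$ before round $\tau$, and those of its children through round $t_0$. Given $O$ and $G'$, all queries through round $\tau$ are functions of $w$.

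On $\mathcal E$, the conditional law of $w$ has a density, obtained by multiplying the conditional densities of Lemma 2.4(a) round by round. Grouping by vertex gives one factor for $v$ and one for each internal child. The factor of a vertex $u$ is the Gaussian density of $B_uZ_u$, with the realized queries $Z_u$ treated as fixed. Its dimension is at most $kT$, and its mean has squared norm at most $T$. Its $k$ rows are independent with covariance $\Lambda^2\Sigma_u$, where
$$
\theta^2I\preceq\Sigma_u\equiv Z_u^\top C_u^\top C_uZ_u\preceq bI .
$$

Write $\phi_{\mu,\Sigma}$ for a Gaussian density on $\mathbb R^m$. For $\beta>0$, we have $\|z-\mu\|^2\ge\|z\|^2/(1+\beta)-\|\mu\|^2/\beta$. Applied in the $\Sigma^{-1}$ norm, this gives
$$
\phi_{\mu,\Sigma}\le(1+\beta)^{m/2}\exp\!\Bigl(\frac{\mu^\top\Sigma^{-1}\mu}{2\beta}\Bigr)\,\phi_{0,(1+\beta)\Sigma}.
$$
Take $\beta=1/(kT)$. Each of our factors has $\mu^\top\Sigma^{-1}\mu\le T/(\Lambda\theta)^2=T/b^2$, so the constant on the right is at most $e$. There are at most $b$ factors. For $v$, we also replace $\Sigma_v$ by $bI$, which costs at most $(b/\theta^2)^{kT/2}=b^{5kT/2}$.

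The resulting product is the density of $w$ in the following reference experiment:

- The vertex $v$ returns independent $\mathcal N(0,(1+\beta)\Lambda^2bI)$ vectors.
- Through round $t_0$, a child $c$ returns $\sqrt{1+\beta}\,\Lambda G_cC_c\zeta$.
- Its later answers are formed from the earlier ones by the rule (6.2), using $G_c'$.

Therefore $\Pr[\mathcal E]\le e^b\,b^{5kT/2}\Pr_{\rm ref}[\mathcal E]$.

**Step 3: apply Lemma 6.1.** The reference experiment uses $O$ only through at most $k-2$ products with each $O_c$. Apply Lemma 6.1 with $Z=Z_{v,\tau}$ and sum over $\tau\le T\le b$. The probability in the statement is at most
$$
T\,e^b\,b^{\,5kT/2+3T+3k/2-a}\le e^b\,b^{\,13kT/2-b}\le b^{-b/2}.
$$
The last inequality uses $kT\le b/64$ and $e^b\le b^{b/5}$. ∎

### 6.3 The Residual Bound

**Theorem 6.3.** *Let $k\ge2$. Suppose that, for $f=e_1$ and every rank-$k$ HSS matrix $A$ with condition number at most $n^{18}$, a forward algorithm returns $x$ with $\|Ax-f\|\le\frac12\|f\|$ with probability at least $1/2$. Then it makes at least*
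$$
(k-1)\left\lfloor\frac{\log n}{\log(128k^2\log n)}\right\rfloor
$$
*matvecs.*

*Proof.* Let $H$ be the floor in the statement, and assume $H\ge1$. Let $b$ be the least power of two that is at least $64k^2\log n$. Then $b\ge64k^2H$ and $b^H\le n$. Obtain $A$ from $A_0$ by multiplying the root block row by $b^{-7H}$. This known scaling changes neither the HSS ranks nor the information in a matvec.

We first bound the condition number. The standard tail bound $\Pr[\|G_v\|>\sqrt k+\sqrt{ak}+z]\le e^{-z^2/2}$ with $z=b/2$ shows that all $\|G_v\|\le b$, except with probability at most $b^He^{-b^2/8}<1/10$. Call this event $\mathcal G$.

Write (6.1) as $\eta=Cx$ and $y=(I+\Lambda G)\eta$. Different $G_v$ occupy disjoint rows and columns of $G$, so $\|\Lambda G\|\le b^4$ on $\mathcal G$. Also, $G^{H+1}=0$. The matrix $C$ is an orthogonal matrix times $I-\Gamma$, where $\|\Gamma\|=\sqrt a$ and $\Gamma^{H+1}=0$. Finite Neumann series give
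$$
\|(I+\Lambda G)^{\pm1}\|\le2b^{4H},\qquad\|C^{\pm1}\|\le b^H.
$$
On $\mathcal G$, the condition number of $A$ is therefore at most $4b^{17H}\le n^{18}$.

Now suppose that the algorithm makes at most $T-1$ matvecs, and append its output $x$ as query $T$. By Lemma 6.2, a union bound over the vertices, and induction on the height, the root is locked after round $T$ except with probability at most $b^{H-b/2}<1/10$.

On the other hand, with probability at least $9/20$, the event $\mathcal G$ holds and $\|Ax-f\|\le1/2$. In that case, split $y=A_0x$ as $y'+y''$, where $y'$ is its root block padded with zeros. Then $\|y'\|\ge b^{7H}/2$ and $\|y''\|\le1/2$. Since $Gy'=0$,
$$
\|\eta-y'\|=\|(I+\Lambda G)^{-1}y''\|\le b^{4H}.
$$
The local query $\zeta=(x_0,x^{(0)})$ at the root thus satisfies
$$
\|C_0\zeta\|=\|\eta^{(0)}\|\le b^{4H},\qquad\|\zeta\|\ge\|x_0\|=\|\eta_0\|\ge\tfrac12b^{7H}-b^{4H}>b^{4H+2}.
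$$
Hence $\|C_0\zeta\|<\theta\|\zeta\|$, and the root is not locked. This contradicts the probability bound of $1/10$. ∎

## 7 Conclusions

Removing the transposed sketch raises the cost of recovering an HSS matrix from $\mathcal O(k)$ to $N$ matvecs. It raises the cost of solving a linear system only to $\Theta(k\log(N/k))$. A forward solver can dispense with the off-diagonal row spaces by drawing a new sketch at each level and calling $A$ during each solve. Theorems 4.6 and 5.2 show that both costs are unavoidable in the worst case. When the ranks grow geometrically toward the root, the setup needs no more matvecs, in order of magnitude, than the two-sided construction.

Some gaps remain. Our constants for exact solves differ by a factor of about six for large $k$, and Theorems 4.6 and 6.3 do not cover $k=1$. For approximate solves, the bounds differ by a factor $\mathcal O(\log(k\log n))$, and we do not know which is closer to the truth. Finally, we have analyzed Algorithm 3.1 only for exact HSS matrices in exact arithmetic, and we report no experiments. Its behavior under the tolerance-driven rank selection of [7] is the natural next thing to study.
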